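\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Blind Generalized Mode Decomposition:\\ Stability and Minimax Recovery beyond the Nyquist Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of modes $\alpha_k(t)s_k(N\phi_k(t))$ from their sum when the amplitudes, phases, shapes and number of modes are all unknown. The shapes need not be band-limited, and the frequencies may cross. We prove that, when the frequency ratios vary in time, the map from the modes to their sum is asymptotically a local isometry, up to an unavoidable remainder $O(N^{-\infty})$. Under one more generic condition, a blind recursive regression recovers modes with $H^\beta$ shapes, $\beta\ge1$, from $L$ noisy equispaced samples in polynomial time. It attains the minimax rate $L^{-\beta/(2\beta+1)}$ for every polynomial sample size $L\ge N^{1+\eps}$, even when most of the required harmonics are aliased. Both results extend to shapes that evolve in time. The main tool is an uncertainty principle, proved with nested commutators, which decorrelates periodic functions of two phases at every polynomial bandwidth.
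\end{abstract}

\section{Introduction}

Many recordings in medicine, geophysics and acoustics are sums of a few oscillations whose strength and pace drift, and whose cycles are far from sinusoidal. A standard model \cite{Wu,Yang} is
\begin{equation}\label{model}
f(t)=\sum_{k=1}^K f_k(t)=\sum_{k=1}^K\alpha_k(t)s_k(N\phi_k(t)),\qquad 0\le t\le1.
\end{equation}
Here the shapes $s_k$ are $1$-periodic, and each mode has of the order of $N$ cycles. The generalized mode decomposition problem asks for the $f_k$ given $f$. It is difficult because each mode occupies infinitely many curves $nN\phi_k'(t)$ in the time-frequency plane, and these cross the curves of the other modes.

For sinusoidal modes with separated frequencies, synchrosqueezing recovers the modes \cite{DLW}, and the decomposition is unique up to an error of order $1/N$ in our scaling \cite{CCW}. Chirp-rate transforms handle crossings of finitely many sinusoidal modes \cite{CJLL,LHJC}. The models of \cite{LSW,CW} allow time-varying shapes and assume separated fundamental frequencies.

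For non-band-limited shapes, Xu, Yang and Daubechies \cite{XYD} introduced recursive diffeomorphism-based regression (RDBR). It folds the residual along each phase, regresses on the folded data, and repeats. Their convergence theorem, like the later analysis in \cite{MMD}, rests on three assumptions.
\begin{enumerate}
\item The amplitudes and phases are known.
\item The phases are \emph{well-differentiated} at the bin size $h$. In particular, the curve $(N\phi_j,N\phi_k)\bmod1$ must visit all $h^{-2}$ cells of the torus. It visits only $O(N/h)$ of them, so the resulting error bound $O(h)$ cannot go below order $1/N$.
\item Folded points of a uniform grid behave like independent samples. The analysis of this assumption is left open in \cite{XYD}.
\end{enumerate}

This paper replaces all three by explicit nonvanishing conditions on derivatives of the phases, which hold in every synthetic example of \cite{XYD}. There are two main results. The first, Theorem \ref{thm:stable}, says that two nearby superpositions have the same number of modes and that, after reordering,
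\[
\sum_k\|f_k-g_k\|^2=(1+O(N^{-\gamma}))\,\|f-g\|^2+O(N^{-A})
\]
for every $A$, with $\gamma=\gamma(A)>0$. The second, Theorem \ref{thm:alg}, gives a polynomial-time algorithm that recovers each mode from $L$ noisy equispaced samples with error $O(L^{-\beta/(2\beta+1)})$. This rate is optimal even for one mode with known amplitude and phase. It is reached with as few as $N^{\eps}$ samples per cycle, although only $O(N^\eps)$ harmonics then lie below the Nyquist frequency.

Both results depend on Theorem \ref{thm:dec}, which makes mean-zero periodic functions of $N\phi_j$ and $N\phi_k$ nearly orthogonal even when they have $N^A$ harmonics. Stationary phase gives correlations of size $(NJ)^{-1/2}$ between harmonics of order $J$, and summing these is useless once $J>N$. We instead take a high power of an operator that averages over whole cycles of both phases. This produces an exponential sum in many variables, in which nested commutators force cancellation.

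High powers of $T^*T$ and commutators of flows are familiar from Radon transforms \cite{CNSW}, and the former also from averages on discrete nilpotent groups \cite{IMMS}. Gaining a large power from many variables is the principle behind Birch's theorem \cite{Birch}. Our lemma also resembles the restricted spectral gaps of \cite{BY,BIS}. Those concern matrices with algebraic entries and all small scales, whereas ours concerns smooth flows without arithmetic hypotheses and a polynomial range of scales. The algorithm combines the recursion of \cite{XYD} with chained local chirps, as in \cite{CCH}, and phase updates by demodulation, as in \cite{HST}.

Section \ref{sec:model} defines the signal classes.\footnote{We write $e(x)=e^{2\pi ix}$, $\TT=\R/\Z$, and $\|\cdot\|$ for $L^2$ norms. The constants $c,C$ and those in $O(\cdot)$, $\lesssim$, $\asymp$ may depend on the class parameters, on fixed exponents and on the order of a derivative, but not on $N$, $L$ or the signal. $N$ is always sufficiently large in terms of the same quantities. $O(N^{-\infty})$ means $O(N^{-a})$ for every $a$.} Section \ref{sec:dec} proves the decorrelation estimates. Stability is treated in Section \ref{sec:stable} and the algorithm in Section \ref{sec:alg}. Section \ref{sec:ex} gives examples and lower bounds, and Section \ref{sec:end} concludes.

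\section{Nonresonant superpositions}\label{sec:model}

Fix $\beta\ge1$, an integer $\nu\ge1$, and positive constants $M,M_0,M_1,\dots$. A \emph{phase} is a function $\phi\in C^\infty[0,1]$ with $\phi(0)=0$, $\phi'\ge1/M$ and $|\phi^{(i)}|\le M_i$ for all $i$.

A \emph{profile} is a function $S(t,y)$ on $[0,1]\times\TT$, with Fourier coefficients $\widehat S(t,n)$ in $y$. It is \emph{centered} if $\widehat S(t,0)=0$, and has \emph{degree} at most $J$ if $\widehat S(t,n)=0$ for $|n|>J$. Put
\[
\|S\|_*^2=\|S\|^2+\|\partial_tS\|^2,\qquad S^\phi(t)=S(t,N\phi(t)).
\]
The norm $\|S\|_*$ involves no derivative in $y$.

\begin{definition}
Let $S$ be real and centered, with $\sup_t\|\partial_t^iS(t,\cdot)\|_{H^\beta}\le M_i$ for all $i$. An integer $n\ge1$ is an anchor if $\widehat S(t,n)$ has constant argument and modulus at least $1/M$ on $[0,1]$. We call $S^\phi$
\begin{enumerate}
\item a fixed-shape mode if $S=\alpha(t)s(y)$ with $\alpha>0$, and some $n\le M$ is an anchor;
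\item an evolving mode if $1$ is an anchor.
\end{enumerate}
\end{definition}

Any term of \eqref{model} with smooth $\alpha_k>0$, smooth $\phi_k'>0$ and a nonzero Lipschitz shape of mean zero is a fixed-shape mode, with constants independent of $N$. Its fundamental may be missing. In a fixed-shape mode, every harmonic with modulus $\gtrsim1$ at one time is an anchor, after enlarging $M$. In an evolving mode, $N\phi$ is the phase of the fundamental up to a constant, as in \cite{LSW}.

A function $g$ has \emph{finite type} on an interval $I$ if $\max_{0\le i\le\nu}|g^{(i)}(t)|\ge1/M$ for all $t\in I$. If also $\|g\|_{C^{\nu+1}}\lesssim1$, then for $0<\kappa<1$,
\begin{equation}\label{sublevel}
\{t\in I:|g(t)|<\kappa\}\ \text{ is covered by $O(1)$ intervals of length $O(\kappa^{1/\nu})$.}
\end{equation}
Indeed, $I$ splits into $O(1)$ pieces on each of which one derivative is bounded below, and Rolle's theorem and the usual sublevel estimate apply on each piece.

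\begin{definition}
Let $\ell_k=\phi_k''/\phi_k'$. Phases $\phi_1,\dots,\phi_K$ are nonresonant on $I$ if $\ell_j-\ell_k=(\log(\phi_j'/\phi_k'))'$ has finite type on $I$ for all $j\ne k$. They are grid-nonresonant if, on $[0,1]$,
\[
|\phi_k''|+|\phi_k'''|\ge1/M\ \text{ for all }k,\qquad
\phi_j''\phi_k'''-\phi_j'''\phi_k''\ \text{ has finite type for all }j\ne k.
\]
A nonresonant superposition is a sum of $K\le M$ modes whose phases are nonresonant on $[0,1]$.
\end{definition}

Multiplying phases by constants $\asymp1$ only changes $M$ and the $M_i$. The exponents $\gamma$ below do not depend on these constants.

\begin{lemma}\label{lem:avg}
For every phase $\phi$ and interval $I\subset[0,1]$,
\[
\int_IS_1^\phi\,\overline{S_2^\phi}\,dt=\int_I\int_\TT S_1\overline{S_2}\,dy\,dt+O(N^{-1})\|S_1\|_*\|S_2\|_* .
\]
In particular, $\|S^\phi\|_{L^2(I)}^2\lesssim(|I|+N^{-1})\|S\|_*^2$.
\end{lemma}

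\begin{proof}
By density we may take the profiles smooth. Let $G$ be $S_1\overline{S_2}$ minus its mean in $y$, and let $G_1(t,y)=\int_0^yG(t,u)\,du$. Then
\[
G^\phi=\frac{(G_1^\phi)'-(\partial_tG_1)^\phi}{N\phi'} .
\]
Both $\sup|G_1|$ and $\int_0^1\sup_y|\partial_tG_1|\,dt$ are $O(\|S_1\|_*\|S_2\|_*)$, so integration by parts gives the first claim. The second follows from $\sup_t\|S(t,\cdot)\|\lesssim\|S\|_*$.
\end{proof}

\section{Decorrelation of folded phases}\label{sec:dec}

\subsection{An uncertainty principle}

Fix an integer $D\ge2$, and put $\kappa=N^{-1/(40D)}$ and $H=N^{9/10}$. Let $\psi$ be a diffeomorphism of $\R$ with $\psi'\asymp1$ and all higher derivatives $O(1)$. The vector fields $X=\partial_x$ and $Y=b\,\partial_x$, where $b=1/\psi'$, have flows
\[
\Phi_X^u(x)=x+u,\qquad\Phi_Y^u(x)=\psi^{-1}(\psi(x)+u).
\]
Fix a nonzero, even, nonnegative $\omega\in C_c^\infty(-1,1)$. For $V\in\{X,Y\}$ define
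\[
B_VF=\frac1{\sum_j\omega(j/H)}\sum_{j\in\Z}\omega(j/H)\sqrt{(\Phi_V^{j/N})'}\;F\circ\Phi_V^{j/N}.
\]
These are self-adjoint contractions of $L^2(\R)$. They average over shifts by whole cycles of $Nx$ and of $N\psi(x)$, respectively.

\begin{lemma}\label{lem:up}
Let $\chi$ be real, with $|\chi^{(i)}|\lesssim\kappa^{-i}$ for all $i\ge0$, and supported in an interval of length $O(1)$ on which $|\psi''|\gtrsim\kappa$. If $\widehat F$ is supported in $N/2\le|\xi|\le N^{D-1/4}$, then
\[
\|\chi B_YB_XF\|\lesssim N^{-1/(160D4^D)}\|F\|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to an exponential sum.} Put
\[
\Sigma=B_XB_Y\chi^2B_YB_X,\qquad q=40D^22^{D-1},\qquad r=2^{D+1}q=40D^24^D,\qquad n=4r.
\]
Write $e^{uV}$ for the operator $F\mapsto F\circ\Phi_V^u$. Let $V_1,\dots,V_n$ be $r$ repetitions of $X,Y,Y,X$, and set
\[
W_x(\mathbf u)=(e^{u_1V_1}\cdots e^{u_nV_n}\,\mathrm{id})(x).
\]
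All derivatives of $W_x$ of positive order are $O(1)$ for $|\mathbf u|\le1$. Expanding $\Sigma^r$ gives
\[
\mathcal E:=\big(\Sigma^re(\xi\,\cdot)\big)(x)=H^{-n}\sum_{\mathbf j\in\Z^n}a_x(\mathbf j/H)\,e\big(\xi W_x(\mathbf j/N)\big).
\]
The amplitude $a_x$ is a product of weights, Jacobians and values of $\chi^2$. It is supported in $[-1,1]^n$, and all its derivatives are $O(1)$ because $H/N\le\kappa$. It vanishes unless $x$ lies within $O(N^{-1/10})$ of the support of $\chi$, and then $|b'(x)|\gtrsim\kappa$.

We shall prove
\begin{equation}\label{E}
|\mathcal E|\lesssim N^{-D}\qquad\text{for }N/2\le|\xi|\le N^{D-1/4}.
\end{equation}
This suffices. If $\|F\|=1$, then $\|\widehat F\|_{L^1}\lesssim N^{D/2}$, so Fourier inversion gives $\|\Sigma^rF\|\lesssim N^{-D/2}$. Since $\Sigma\ge0$, Jensen's inequality for its spectral measure yields
\[
\|\chi B_YB_XF\|^{2r}=\langle\Sigma F,F\rangle^r\le\langle\Sigma^rF,F\rangle\lesssim N^{-D/2}.
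\]

\emph{Step 2: commutators.} Fix $x$ with $a_x\ne0$. Let $d\ge2$ be the least integer with $|\xi|\le N^{d-1/4}$, so that $d\le D$. The field $Z=Y-b(x)X$ vanishes at $x$, and hence $[Z,V](x)=-b'(x)V(x)$ for every field $V$. Therefore $(\operatorname{ad}_Z^{d-1}X)(x)=(-b'(x))^{d-1}$. Expanding in $X$ and $Y$, we find $Z_1,\dots,Z_d\in\{X,Y\}$ with
\[
\lambda:=[Z_1,[Z_2,\dots,[Z_{d-1},Z_d]\dots]](x),\qquad|\lambda|\gtrsim\kappa^{d-1}.
\]
For $v\in\R^d$ define $C_d=e^{v_dZ_d}$ and $C_i=e^{v_iZ_i}C_{i+1}e^{-v_iZ_i}C_{i+1}^{-1}$. The word $C_1(v)$ has at most $2^{D+1}$ letters, and it is the identity whenever some $v_i$ vanishes. From $\partial_{v_i}C_i|_{v_i=0}=Z_i-C_{i+1}Z_iC_{i+1}^{-1}$ we get, by downward induction,
\[
\partial_{v_1}\cdots\partial_{v_d}C_1(0)=[Z_1,[Z_2,\dots,[Z_{d-1},Z_d]\dots]].
\]

Embed the product $C_1(v^1)\cdots C_1(v^q)$ in $e^{u_1V_1}\cdots e^{u_nV_n}$, using one group of four factors for each letter and setting the unused $u_i$ to zero. This substitution has the form $\mathbf u=\sum_{p,i}v_i^p\,\mathbf e_i^p$, where the $\mathbf e_i^p\in\{0,\pm1\}^n$ are nonzero and have disjoint supports. It shows that
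\begin{equation}\label{diag}
\nabla^dW_x(0)[\mathbf e_1^{p_1},\dots,\mathbf e_d^{p_d}]=
\begin{cases}\lambda&\text{if }p_1=\dots=p_d,\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, in the second case every block has a variable that stays zero, so the whole product stays equal to the identity.

\emph{Step 3: differencing.} Define $Q$ by $|\xi|N^{-d}Q^{d-1}=N^{-1/8}$. Then $Q\ge N^{1/(8D)}\ge1/\kappa$. Also $Q\le2N^{7/8}$ if $d=2$, and $Q\le N^{9/16}$ if $d\ge3$. Hence $Q\le H$.

For $p\le q$ and $i<d$, let the $v_i^p$ be independent, each a difference of two independent uniform elements of $\{1,\dots,\lfloor Q\rfloor\}$. Put $\mathbf h_i=\sum_pv_i^p\mathbf e_i^p$. If $G$ is supported in $[-H,H]^n$, averaging over shifts and applying Cauchy--Schwarz gives
\[
\Big|H^{-n}\sum_{\mathbf j}G(\mathbf j)\Big|^2\lesssim\mathbb E\,\Big|H^{-n}\sum_{\mathbf j}G(\mathbf j+\mathbf h_i)\overline{G(\mathbf j)}\Big|.
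\]
Using this for $i=1,\dots,d-1$, together with Jensen's inequality, we obtain
\begin{equation}\label{weyl}
|\mathcal E|^{2^{d-1}}\lesssim\mathbb E\,\Big|H^{-n}\sum_{\mathbf j}\tilde a(\mathbf j/H)\,e(\Theta(\mathbf j))\Big|.
\end{equation}
Here $\tilde a$ is supported in $[-1,1]^n$ with all derivatives $O(1)$, and
\[
\Theta(\mathbf j)=\xi N^{1-d}\int_{[0,1]^{d-1}}\nabla^{d-1}W_x\Big(\frac{\mathbf j+\sum_iz_i\mathbf h_i}N\Big)[\mathbf h_1,\dots,\mathbf h_{d-1}]\,dz .
\]

\emph{Step 4: cancellation.} Call $p$ good if $|v_i^p|\ge\kappa Q$ for all $i<d$. The indices fail to be good independently, each with probability $O(\kappa)$. So some $p$ is good outside an event of probability $O(\kappa^q)$.

For a good $p$, differentiate $\Theta$ in the direction $\mathbf e_d^p$. By \eqref{diag}, for $|\mathbf j|\lesssim H$,
\[
\Theta'=\pm N^{-1/8}\Big(\lambda\prod_{i<d}\frac{v_i^p}Q+O(N^{-1/10})\Big).
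\]
The main term in parentheses has modulus $\gtrsim\kappa^{2D}=N^{-1/20}$. Thus
\[
N^{-7/40}\lesssim|\Theta'|\le\tfrac14,\qquad
|\Theta^{(i)}|\lesssim N^{-1/8}N^{1-i}\le N^{-7/40}H^{1-i}\quad(i\ge2).
\]
Apply Poisson summation on each lattice line parallel to $\mathbf e_d^p$. After $i$ integrations by parts, the term of frequency $m$ is $O\big(H(HN^{-7/40}+H|m|)^{-i}\big)$. The sum in \eqref{weyl} is therefore $O(N^{-\infty})$. On the exceptional event it is $O(1)$. Hence $|\mathcal E|^{2^{d-1}}\lesssim\kappa^q=N^{-D2^{D-1}}$, which proves \eqref{E}.
\end{proof}

\subsection{Correlation between different modes}

\begin{theorem}[Decorrelation]\label{thm:dec}
For every $A\ge1$ there is $\gamma=\gamma(A,\nu)>0$ with the following property. If $\phi_1,\phi_2$ are nonresonant on an interval $I$, and $S_1$ is centered of degree at most $N^A$, then for every profile $S_2$,
\[
\Big|\int_IS_1^{\phi_1}\,\overline{S_2^{\phi_2}}\,dt\Big|\lesssim N^{-\gamma}\|S_1\|_*\|S_2\|_* .
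\]
\end{theorem}

\begin{proof}
Normalize both norms to $1$ and take $D=\lceil A\rceil+2$. By \eqref{sublevel} and Lemma \ref{lem:avg}, at a cost $O(\kappa^{1/\nu})$ we may assume $|\ell_1-\ell_2|\ge\kappa$ on $I$.

Change variables to $x=\phi_1(t)$, absorb the Jacobian in $S_1$, and keep the names $S_1,S_2$. The function $\psi=\phi_2\circ\phi_1^{-1}$ satisfies $|\psi''|\asymp|\ell_1-\ell_2|$. Extend it to $\R$ as in the previous subsection. Choose a cutoff $0\le\chi\le1$ as in Lemma \ref{lem:up}, supported in $\phi_1(I)$ and equal to $1$ at distance at least $\kappa$ from its ends. Put
\[
F_1=\chi S_1(x,Nx),\qquad F_2=\chi S_2(x,N\psi(x)).
\]
By Lemma \ref{lem:avg}, these have norm $O(1)$ and our integral equals $\langle F_1,\chi F_2\rangle+O(\kappa)$.

If $G$ is a function on $\R\times\TT$ and $Nu\in\Z$, Cauchy--Schwarz and Fubini give
\[
\int_\R|G(v+u,Nv)-G(v,Nv)|^2dv\le u\int_\R\int_0^u|\partial_1G(v,N(v-z))|^2dz\,dv=u^2\|\partial_1G\|^2 .
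\]
The unitary map $F\mapsto(F/\sqrt{\psi'})\circ\psi^{-1}$ turns $B_Y$ into an average of translations by such $u$, with $|u|\le N^{-1/10}$. Consequently $B_XF_1-F_1$ and $B_Y(\chi F_2)-\chi F_2$ have norm $O(N^{-1/10}/\kappa)=O(\kappa)$, and
\[
\langle F_1,\chi F_2\rangle=\langle\chi B_YB_XF_1,F_2\rangle+O(\kappa).
\]

Finally, write $F_1=\sum_{0<|m|\le N^A}G_m(x)e(mNx)$, where $\sum\|G_m'\|^2\lesssim\kappa^{-2}$. Delete from each $G_m$ the frequencies of modulus greater than $N/2$. This changes $F_1$ by $O(1/(N\kappa))$ in $L^2$, by Cauchy--Schwarz on the Fourier side and the bound $\sum_{m:|\xi-mN|>N/2}|\xi-mN|^{-2}\lesssim N^{-2}$. Lemma \ref{lem:up} applies to what remains.
\end{proof}

Theorem \ref{thm:dec} already removes the restriction $h\gtrsim1/N$ from the original RDBR. Suppose the $\alpha_k$ and $\phi_k$ are known. Let $\mathcal R_kF$ be the step function $v$, on bins of length $h$, that minimizes $\|F-v(N\phi_k)\|$, with its mean then removed. The RDBR with continuous data starts from $u_k^{(0)}=0$ and sets
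\[
u_k^{(i+1)}=u_k^{(i)}+\mathcal R_k\Big[\alpha_k^{-1}\Big(f-\sum_j\alpha_ju_j^{(i)}(N\phi_j)\Big)\Big].
\]

\begin{corollary}[Convergence of the RDBR]
In \eqref{model}, let the phases be nonresonant, let $\alpha_k\asymp1$ and $|\alpha_k'|\lesssim1$, and let the $s_k$ be arbitrary mean-zero unit vectors in $L^2(\TT)$. Let $\omega_h$ be the largest distance from an $s_k$ to the step functions. If $h\ge N^{-A}$, then for some $\gamma=\gamma(A,\nu)>0$,
\[
\max_k\|u_k^{(i)}-s_k\|\lesssim\omega_h+N^{-\gamma i}.
\]
\end{corollary}

\begin{proof}
Put $\bar s_k=\mathcal R_k[s_k(N\phi_k)]$. By Lemma \ref{lem:avg}, $\|s_k-\bar s_k\|\lesssim\omega_h$. The recursion reads
\[
u_k^{(i+1)}-\bar s_k=\sum_{j\ne k}\mathcal R_k\big[(\alpha_j/\alpha_k)(s_j-u_j^{(i)})(N\phi_j)\big].
\]
The harmonics beyond $N/h$ of a step function $v$ have norm $O(N^{-1/2})\|v\|$, since $m\widehat v(m)$ has period $1/h$ in $m$. Truncate $\bar s_j-u_j^{(i)}$ at that degree, test against functions of $N\phi_k$, and apply Theorem \ref{thm:dec}. After decreasing $\gamma$, this gives
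\[
\max_k\|u_k^{(i+1)}-\bar s_k\|\le N^{-\gamma}\max_k\|u_k^{(i)}-\bar s_k\|+C\omega_h.\qedhere
\]
\end{proof}

\subsection{Distribution of sampling points}

Let $\T=[0,1]\cap(t_0+L^{-1}\Z)$, where $N^{1+1/A}\lesssim L\le N^A$. Put
\[
\langle F,G\rangle_\T=\frac1L\sum_{t\in\T}F(t)\overline{G(t)},\qquad J_1=L^{1/3}N^{1/(5A)}.
\]

\begin{theorem}[Uniform sampling]\label{thm:grid}
Suppose the phases are grid-nonresonant, or that $L\gtrsim N^2$. Let $S_1,S_2$ have degree at most $J_1$. Then for all $j,k$, equal or not, and every interval $I\subset[0,1]$,
\[
\Big|\langle\mathbf 1_IS_1^{\phi_j},S_2^{\phi_k}\rangle_\T-\int_IS_1^{\phi_j}\,\overline{S_2^{\phi_k}}\,dt\Big|\lesssim N^{-1/(90A\nu)}\|S_1\|_*\|S_2\|_* .
\]
\end{theorem}

\begin{proof}
Normalize both norms to $1$. The integrand has supremum and total variation $O(NJ_1)$. If $L\gtrsim N^2$, the error is therefore $O(NJ_1/L)=O(N^{-2/15})$.

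Now let $L\le N^2$, and set
\[
\rho=(NJ_1)^{-1/2},\qquad\delta=(J_1/N)^{1/2},\qquad Q=1+CNJ_1/L.
\]
Then $\rho\ge1/L$ and
\begin{equation}\label{Qd}
Q\delta\lesssim N^{-1/15}+N^{1/2}J_1^{3/2}/L\lesssim N^{-1/(15A)}.
\end{equation}
If $|I|<\rho$, the sum and the integral are both $O(J_1\rho)=O(\delta)$. Otherwise divide $I$ into cells of length between $\rho/2$ and $\rho$.

\emph{Step 1: a positive majorant.} Summing a geometric series shows that, on any subinterval of a cell, the quadrature error for $e(\xi\,\cdot)$ is $O(\rho\,\mathsf k(\xi))$, where
\[
\mathsf k(\xi)=\min\Big(1,\frac1{\rho\,\dist(\xi,L\Z\setminus\{0\})}\Big).
\]
Let $a_m$ and $b_n$ be the $H^1[0,1]$ norms of $\widehat S_1(\cdot,m)$ and $\widehat S_2(\cdot,n)$, so that $\sum a_m^2=\sum b_n^2=1$. On a cell, $N(m\phi_j-n\phi_k)$ differs from its tangent at any point $t$ of the cell by a function of variation $O(NJ_1\rho^2)=O(1)$. Apply Abel summation, average over $t$, and sum over the cells. The total error is
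\[
\lesssim\sum_{|m|,|n|\le J_1}a_mb_nK_{mn},\qquad K_{mn}=\int_I\mathsf k\big(N(m\phi_j'-n\phi_k')\big)\,dt .
\]

\emph{Step 2: a sublevel estimate.} Fix $n$ and an integer $q\ne0$, and put
\[
G=n\frac{\phi_k'}{\phi_j'}+\frac{qL}N\frac1{\phi_j'},\qquad\text{so that}\quad N(m\phi_j'-n\phi_k')-qL=N\phi_j'(m-G).
\]
If $j=k$, let $\mu=|q|L/N$ and $\kappa=1$. If $j\ne k$, let $\mu=|n|+|q|L/N$ and $\kappa=N^{-1/(90A)}$, and assume for now that $|\phi_j''\phi_k'''-\phi_j'''\phi_k''|\ge\kappa$ on $I$. In both cases, on $I$,
\[
|G'|+|G''|\gtrsim\kappa\mu,\qquad|G'|+|G''|+|G'''|\lesssim\mu .
\]
For $j\ne k$, the lower bound holds because the Wronskian of $(\phi_k'/\phi_j')'$ and $(1/\phi_j')'$ is $(\phi_j''\phi_k'''-\phi_j'''\phi_k'')/(\phi_j')^3$. We claim that, for $0<x\le1$,
\begin{equation}\label{near}
|\{t\in I:\dist(G(t),\Z)\le x\}|\lesssim\kappa^{-2}\big(x+\sqrt{x/\mu}\big).
\end{equation}
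Split $I$ into $O(1/\kappa)$ intervals, on each of which either $|G'|\gtrsim\kappa\mu$ or $|G''|\gtrsim\kappa\mu$. The range of $G$ has length $O(\mu)$, so an interval of the first kind contributes $O(x/\kappa)$. On one of the second kind, let $t_*$ minimize $|G'|$. On either side of $t_*$, the function $G$ is monotone and $|G'|^2\gtrsim\kappa\mu|G-G(t_*)|$. Using $G$ as the variable of integration bounds the contribution by $C(\kappa\mu)^{-1/2}(\sqrt x+x\sqrt\mu)$. This proves \eqref{near}.

\emph{Step 3: Schur's test.} Only the multiples $qL$ with $0<|q|\le Q$ can be nearest in the definition of $K_{mn}$. For each of them,
\[
\sum_{|m|\le J_1}\min\Big(1,\frac\delta{|m-G|}\Big)\lesssim\min\Big(1,\frac\delta{\dist(G,\Z)}\Big)+\delta\log N .
\]
Integrate, using \eqref{near} at dyadic values of $x$. Since $\mu\ge|q|$, \eqref{Qd} gives
\[
\sum_mK_{mn}\lesssim\kappa^{-2}\sum_{0<|q|\le Q}\Big(\delta\log N+\sqrt{\delta/|q|}\Big)\lesssim\kappa^{-2}N^{-1/(30A)}.
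\]
The same bound holds for $\sum_nK_{mn}$ by symmetry. Schur's test now proves the theorem for $j=k$, and for $j\ne k$ under the extra assumption of Step 2.

By \eqref{sublevel}, that assumption fails only on $O(1)$ intervals of length $O(\kappa^{1/\nu})$. On these, Cauchy--Schwarz, the case $j=k$ and Lemma \ref{lem:avg} bound both the sum and the integral by $O(\kappa^{1/\nu})$.
\end{proof}

Suppose now that the phases are also nonresonant. Theorems \ref{thm:dec} and \ref{thm:grid} and Lemma \ref{lem:avg} provide $\gamma>0$ such that, for degrees at most $J_1$,
\begin{align}
\langle S_1^{\phi_k},S_2^{\phi_k}\rangle_\T&=\langle S_1,S_2\rangle+O(N^{-\gamma})\|S_1\|_*\|S_2\|_*,\label{same}\\
\langle S_1^{\phi_j},S_2^{\phi_k}\rangle_\T&=O(N^{-\gamma})\|S_1\|_*\|S_2\|_*\qquad(j\ne k,\ S_1\text{ centered}).\label{cross}
\end{align}
These estimates replace the independence assumption of \cite{XYD}.

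Applied to translates of the Dirichlet kernel, \eqref{same} shows that every arc of length $1/J_1$ contains $O(L/J_1)$ of the points $N\phi_k(t)\bmod1$, $t\in\T$. The one-dimensional Sobolev inequality, used in $t$ and then in $y$ on each arc, gives for profiles of any degree
\begin{equation}\label{tail}
\|S^{\phi_k}\|_\T\lesssim\|S\|_*+J_1^{-1}\|\partial_yS\|_* .
\end{equation}

\section{Stability of the decomposition}\label{sec:stable}

Near orthogonality of the modes is not enough for stability. We need near orthogonality of the \emph{differences} $f_k-g_k$, relative to their own small norms. This section shows that such a difference again has a profile, of nearly the same size.

Fix a small $\tau>0$ and put $D_\tau=\lceil2/\tau\rceil$. Choose $w\asymp N^{-\tau}$ with $2/w$ an integer. The \emph{windows} are the intervals $[iw/2,iw/2+w]\subset[0,1]$, $i\in\Z$. Let $P_\phi$ be the Taylor polynomial of degree $D_\tau$ of a phase $\phi$ at the center of a window. On that window,
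\begin{equation}\label{taylor}
N|(\phi-P_\phi)^{(i)}|\lesssim N^{i\tau-1}\qquad(i\ge0).
\end{equation}

\begin{lemma}\label{lem:detect}
Let $S^\phi$ be a mode, $I$ a window, and $P$ a real polynomial of degree at most $D_\tau$. Suppose $|w^{-1}\int_IS^\phi e(-NP)\,dt|\ge c_0$ for a fixed $c_0>0$. Then there is an integer $n$, with $0<|n|\le n_0(c_0,M_0)$, such that on $I$
\[
|\widehat S(t,n)|\gtrsim1,\qquad N|(P-n\phi)^{(i)}|\lesssim N^{i\tau}\quad(i\ge1).
\]
\end{lemma}

\begin{proof}
Truncating $S$ at degree $n_0$ changes it uniformly by $O(M_0n_0^{-1/2})$. Choose $n_0$ so that this is below $c_0/2$. Freezing the coefficients and replacing $\phi$ by $P_\phi$ costs $o(1)$. So for some $0<|n|\le n_0$, both $|\widehat S(t,n)|$ and $|w^{-1}\int_Ie(N(nP_\phi-P))\,dt|$ are $\gtrsim1$.

Van der Corput's estimate for real polynomials \cite{SW} states that
\[
\Big|\int_0^1e\Big(\sum_{i=1}^da_ix^i\Big)dx\Big|\le C_d\Big(\sum_{i=1}^d|a_i|\Big)^{-1/d}.
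\]
Hence, after rescaling $I$ to $[0,1]$, the nonconstant coefficients of $N(nP_\phi-P)$ are $O(1)$. Together with \eqref{taylor}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:secant}
Let $\tau<1/8$. Let $f=S^\phi$ and $g=\tilde S^{\tilde\phi}$ be two fixed-shape modes or two evolving modes, with $\|f-g\|\le N^{-\tau}$. Then $f-g=\Delta^{\phi/\tilde n}$ for a positive integer $\tilde n=O(1)$ and a centered profile $\Delta$ satisfying
\[
\|\Delta\|_*\lesssim N^{4\tau}\|f-g\|+O(N^{-\infty}),\qquad\sup_t\|\Delta(t,\cdot)\|_{H^1}\lesssim1.
\]
\end{lemma}

\begin{proof}
Let $n\le M$ be an anchor of $f$, with $n=1$ in the evolving case. By Lemma \ref{lem:avg}, the average of $fe(-nN\phi)$ over any window has modulus at least $1/M-o(1)$. The average of $|f-g|$ is $O(N^{-\tau/2})$. So Lemma \ref{lem:detect} applies to $g$ with $P=nP_\phi$. It gives a bounded integer $\tilde n$ for which
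\[
\Theta=N(\tilde n\tilde\phi-n\phi)\quad\text{satisfies}\quad|\Theta^{(i)}|\lesssim N^{i\tau}\qquad(i\ge1).
\]
Since $\tilde n=n\phi'/\tilde\phi'+o(1)$ and the windows overlap, $\tilde n$ is positive and is the same for all windows.

After enlarging $M$, the integer $\tilde n$ is an anchor of $g$. For fixed shapes this follows from the lower bound in Lemma \ref{lem:detect}. For evolving modes, exchanging $f$ and $g$ shows that $\tilde\phi'/\phi'$ is also close to an integer, so $\tilde n=1$.

With $\theta=\Theta/\tilde n$, the required profile is
\[
\Delta(t,y)=S(t,\tilde ny)-\tilde S(t,ny+\theta(t)).
\]
Because both anchors have constant argument,
\[
\zeta:=\widehat\Delta(t,n\tilde n)/\widehat S(t,n)=1-a(t)\,e(\Theta(t)+\theta_0),
\]
where $\theta_0$ is constant and $a\asymp1$ is positive with bounded derivatives. It follows that $|\Theta'|\lesssim|\zeta'|$, $|\zeta^{(i)}|\lesssim N^{i\tau}$ and $\|\zeta\|\lesssim\|\Delta\|$.

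We use the interpolation inequality on $[0,1]$,
\[
\|\zeta'\|_\infty\lesssim\lambda^{3/2}\|\zeta\|+\lambda^{3/2-i}\|\zeta^{(i)}\|\qquad(\lambda\ge1,\ i\ge2),
\]
which also holds for Hilbert-valued functions. Taking $\lambda=N^{2\tau}$ and $i$ large gives $\|\theta'\|_\infty\lesssim N^{3\tau}\|\Delta\|+O(N^{-\infty})$.

Define $\Delta_0$ like $\Delta$, with $\theta(0)$ in place of $\theta(t)$. Since $\tilde S$ and $\partial_t\tilde S$ are bounded in $H^1_y$, we have $\|\Delta-\Delta_0\|_*\lesssim\|\theta'\|_\infty$. All $t$-derivatives of $\Delta_0$ are bounded, so interpolation gives $\|\Delta_0\|_*\lesssim N^\tau\|\Delta_0\|+O(N^{-\infty})$. Together these yield
\[
\|\Delta\|_*\lesssim N^{4\tau}\|\Delta\|+O(N^{-\infty}).
\]
Finally, $\|\Delta\|\le\|f-g\|+CN^{-1/2}\|\Delta\|_*$ by Lemma \ref{lem:avg}. The last term is absorbed because $4\tau<1/2$.
\end{proof}

\begin{theorem}[Stability of the blind decomposition]\label{thm:stable}
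There is $\eps_0>0$, and for every $A\ge1$ there are $\gamma>0$ and $N_0$, with the following property. Let $N\ge N_0$. Let $f=\sum_{k\le K}f_k$ and $g=\sum_{k\le K'}g_k$ be nonresonant superpositions, whose modes are all fixed-shape or all evolving. If $\|f-g\|\le\eps_0$, then $K=K'$ and, after reordering,
\[
\Big|\sum_{k=1}^K\|f_k-g_k\|^2-\|f-g\|^2\Big|\le N^{-\gamma}\|f-g\|^2+N^{-A}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: matching.} Mark the data of $g$ with tildes. We claim that, for any $\eta>0$, if $\eps_0$ is small and $N$ is large, then $K=K'$ and $\|\ell_k-\tilde\ell_k\|_{C^\nu}\le\eta$ after reordering.

Otherwise take counterexamples with $N\to\infty$ and $\|f-g\|\to0$. Along a subsequence, $K$ and $K'$ are constant and all phases converge in $C^\infty$. Write $\ell_k^\infty$ and $\tilde\ell_j^\infty$ for the limits. Fix $k$, and suppose that at some point $\ell_k^\infty$ differs from every $\tilde\ell_j^\infty$. On a fixed interval $I$ around that point, $\phi_k$ is then nonresonant with all other phases of $f$ and $g$, uniformly along the sequence. For an anchor $n\le M$ of $f_k$, Theorem \ref{thm:dec} and Lemma \ref{lem:avg} give
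\[
\Big|\int_I(f-g)\,e(-nN\phi_k)\,dt\Big|\ge|I|/M-o(1),
\]
which is impossible.

The closed sets $\{\ell_k^\infty=\tilde\ell_j^\infty\}$, $j\le K'$, therefore cover $[0,1]$, and their interiors have dense union. So the closed sets on which $\ell_k^\infty$ and $\tilde\ell_j^\infty$ have the same $\nu$-jet also cover $[0,1]$. These are disjoint, because $g$ is nonresonant. By connectedness, $\ell_k^\infty=\tilde\ell_j^\infty$ for exactly one $j$. Exchanging $f$ and $g$ shows that this correspondence is a bijection, and the claim follows.

Fix $\eta$ small. Then, for $j\ne k$, each of $\phi_j,\tilde\phi_j$ is nonresonant with each of $\phi_k,\tilde\phi_k$, with $2M$ in place of $M$.

\emph{Step 2: orthogonality.} Put $h_k=f_k-g_k$. Let $\gamma_0\le1$ be the exponent of Theorem \ref{thm:dec} for degree $N^{2A+2}$, and take $\tau=\gamma_0/16$. If $\|h_k\|\le N^{-\tau}$, represent $h_k$ by Lemma \ref{lem:secant}. Otherwise keep its two terms $f_k$ and $-g_k$.

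In both cases $h_k$ has at most two profiles, each of $*$-norm $O(N^{4\tau}\|h_k\|)+O(N^{-\infty})$, whose phases are constant multiples of $\phi_k$ or $\tilde\phi_k$. Truncation at degree $N^{2A+2}$ changes these profiles uniformly by $O(N^{-A-1})$. Theorem \ref{thm:dec} now gives
\[
|\langle h_j,h_k\rangle|\lesssim N^{-\gamma_0/2}\|h_j\|\|h_k\|+N^{-A-1}\qquad(j\ne k).
\]
Expanding $\|\sum_kh_k\|^2$ proves the theorem with $\gamma=\gamma_0/3$.
\end{proof}

In particular, $f$ determines its number of modes exactly and the modes themselves up to $O(N^{-\infty})$. Above that level, separating the modes asymptotically does not amplify errors.

\section{Blind recursive diffeomorphism-based regression}\label{sec:alg}

\subsection{Algorithm description}

The data are
\begin{equation}\label{data}
Y(t)=f(t)+Z(t),\qquad t\in[0,1]\cap L^{-1}\Z,\qquad N^{1+1/A}\le L\le N^A,
\end{equation}
where the $Z(t)$ are independent centered Gaussians of variance $\sigma^2\le1$. The algorithm is given the scale $N$, the class parameters and a tolerance $\eta>0$. It is not given $K$.

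Choose $\gamma\le\min\{1/(6A),1/(4\beta+2)\}$ so that Theorem \ref{thm:dec}, \eqref{same} and \eqref{cross} hold. Put
\[
\tau=\frac{\min(\gamma,\eta)}{100\nu},\qquad T=\lceil3A/\gamma\rceil,\qquad J=\lceil L^{1/(2\beta+1)}\rceil,\qquad B=n_0!,
\]
where $n_0$ comes from Lemma \ref{lem:detect} with $c_0=1/(4M^2)$. The factor $B$ accounts for a possibly missing fundamental.

Let $\Pi_d$ be the orthogonal projection of $L^2[0,1]$ onto polynomials of degree at most $d$, and let $g_0,g_1,\dots$ be the orthonormal Legendre polynomials. Let $\mathcal U$ be the convex set of real centered profiles $U$ of degree at most $J$ such that
\[
\widehat U(t,B)=1,\qquad\|\partial_yU\|_*\le M'.
\]
Here $M'$ is a large constant depending only on the class. For fixed shapes we require $U$ to be independent of $t$. For evolving modes we require it to be a polynomial of degree at most $N^\tau$ in $t$.

Split the samples into $2T+1$ interleaved uniform grids. Step 1 and each execution of Steps 4 and 5 below use a fresh grid $\T$, normalized by its own spacing.

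\medskip\noindent\textbf{Algorithm 1 (blind RDBR).}
\begin{enumerate}
\item \emph{Detect.} On each window $I$, with center $t_I$, consider all $P=\sum_{i=1}^{D_\tau}c_i(t-t_I)^i$ with $c_i\in N^{-2}\Z$, $|c_i|\le\log N$ and $c_1>0$. Retain $P$ if $|\langle\mathbf 1_IY,e(NP)\rangle_\T|\ge w/(2M)$.

\item \emph{Link.} Join two retained polynomials on equal or consecutive windows if their functions $P''/P'$ differ by at most $N^{-1/2}$ throughout the overlap. Index the connected components by $k$.

\item \emph{Initialize.} For each $k$, choose one polynomial per window and patch the functions $P''/P'$ into a piecewise function $\hat\ell_k$. Let $v_k$ be the least value of $P'(0)$ in this component on the first window. Set
\[
\psi_k=\Pi_{N^\tau}\Big[v_k\int_0^t\exp\Big(\int_0^u\hat\ell_k\Big)du\Big],\qquad z_k=0,\qquad\hat f_k=0.
\]

\item \emph{Update amplitudes and phases.} For every $k$, set
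\[
z_k\leftarrow z_k+\sum_{a\le N^{6\tau}}\Big\langle Y-\sum_j\hat f_j,\;g_ae(N\psi_k)\Big\rangle_\T\,g_a,\qquad
p_k=\frac1B\Big(N\psi_k+\frac{\arg z_k}{2\pi}\Big).
\]

\item \emph{Fold and regress.} For every $k$, let $U_k\in\mathcal U$ minimize
\[
\Big\|Y-\sum_{j\ne k}\hat f_j-|z_k|\,U(t,p_k(t))\Big\|_\T .
\]
Then set $\hat f_k=|z_k|\,U_k(t,p_k(t))$ for all $k$ simultaneously.

\item Perform Steps 4 and 5 a total of $T$ times, and output the $\hat f_k$.
\end{enumerate}

Any continuous branch of $\arg z_k$ may be used, since $\mathcal U$ is invariant under $y\mapsto y+1/B$. If a step is undefined, the algorithm reports failure. Steps 1 and 2 examine $N^{O(1)}$ polynomials of bounded degree. The other steps require one-dimensional integrals and least squares with a single quadratic constraint, all to polynomial accuracy. The running time is therefore polynomial in $N$.

\subsection{Convergence analysis}

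The inequalities of Markov, Nikolskii and Jackson \cite{DL} give, for a polynomial $P$ of degree at most $d$, a smooth function $g$, $d\ge1$ and $r>2i+1$,
\begin{equation}\label{poly}
\|P\|_{C^i}\lesssim d^{2i+1}\|P\|,\qquad\|g-\Pi_dg\|_{C^i}\lesssim d^{2i+1-r}\|g\|_{C^r}.
\end{equation}
By duality these also hold for Hilbert-valued functions.

\begin{lemma}\label{lem:init}
Let $f$ be a nonresonant superposition. With probability $1-O(N^{-\infty})$, Step 2 finds exactly $K$ components. After reordering, and enlarging $M$ in the definition of an anchor, each $f_k$ has an anchor $n_k\le n_0$ such that
\[
R_k=N(n_k\phi_k-\psi_k)\quad\text{satisfies}\quad|R_k^{(i)}|\lesssim N^{5i\tau}\qquad(i\ge1).
\]
\end{lemma}

\begin{proof}
The function $fe(-NP)$ has variation $O(N\log N)$ on a window, and $N\log N=o(Lw)$. A Gaussian union bound then shows that, with the stated probability,
\[
w^{-1}\langle\mathbf 1_IY,e(NP)\rangle_\T=w^{-1}\int_Ife(-NP)\,dt+o(1)
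\]
uniformly over all candidates.

Let $n\le M$ be an anchor of $f_k$, and let $P$ be the rounded Taylor polynomial of $n\phi_k$ without its constant term. By Lemma \ref{lem:avg}, Theorem \ref{thm:dec} and $\tau<\gamma$, the right side has modulus at least $1/M-o(1)$. So every mode is detected on every window.

Conversely, a retained $P$ satisfies the hypothesis of Lemma \ref{lem:detect} for some $f_k$. The corresponding harmonic is positive because $c_1>0$, and $|P''/P'-\ell_k|\lesssim N^{2\tau-1}$ on the window. By \eqref{sublevel}, for $j\ne k$ the supremum of $|\ell_j-\ell_k|$ on any overlap is $\gtrsim N^{-\nu\tau}$. Hence Step 2 joins two polynomials exactly when they belong to the same mode.

We have $v_k=n_k\phi_k'(0)+O(N^{\tau-1})$ for a harmonic $n_k\le n_0$ of modulus $\gtrsim1$. For a fixed shape this harmonic is an anchor. For an evolving mode the fundamental is retained, so $n_k=1$. The function in brackets in Step 3 is thus $n_k\phi_k+O(N^{2\tau-1})$ uniformly. By \eqref{poly}, $|R_k^{(i)}|\lesssim N^{(2i+3)\tau}\le N^{5i\tau}$.
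\end{proof}

\begin{theorem}[Convergence of the blind RDBR]\label{thm:alg}
Let $f$ be a nonresonant superposition observed as in \eqref{data}. If $L<N^2$, assume also that its phases are grid-nonresonant. With probability $1-O(N^{-\infty})$, Algorithm 1 outputs exactly $K$ modes and, after reordering,
\[
\max_k\|\hat f_k-f_k\|\lesssim
\begin{cases}
L^{-\beta/(2\beta+1)}&\text{for fixed-shape modes},\\
N^\eta L^{-\beta/(2\beta+1)}&\text{for evolving modes}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\eps_*=L^{-\beta/(2\beta+1)}$. Let $\Lambda=1$ for fixed shapes and $\Lambda=N^{3\tau}$ for evolving modes. We work on the event of Lemma \ref{lem:init}.

\emph{Step 1: the target.} Define
\[
z_k^*=\widehat S_k(t,n_k)e(R_k),\qquad
p_k^*=\frac1B\Big(N\psi_k+\frac{\arg z_k^*}{2\pi}\Big)=\frac{n_kN\phi_k}B+\text{const}.
\]
Since $n_k$ divides $B$, we can write $f_k=|z_k^*|\,U_k^*(t,p_k^*)$ with $\widehat{U_k^*}(t,B)=1$. All $t$-derivatives of $U_k^*$ are bounded in $H^\beta$, and $U_k^*$ is independent of $t$ for a fixed shape. Fourier truncation and \eqref{poly} provide $U_k^0\in\mathcal U$ with $\|U_k^0-U_k^*\|_*\lesssim\eps_*$.

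From now on, profiles of the $k$th mode are taken along $p_k^*$, to which \eqref{same}--\eqref{tail} apply. Let $f_k^\circ$ be obtained by truncating $U_k^*$ at degree $J'=JN^{1/(6A)}\le J_1$. By Lemma \ref{lem:avg} and \eqref{tail},
\begin{equation}\label{trunc}
\|f_k-f_k^\circ\|+\|f_k-f_k^\circ\|_\T\lesssim(J')^{-\beta}\lesssim N^{-\gamma}\eps_* .
\end{equation}

Say that the current state has \emph{accuracy} $\eps$ if, for each $k$, the error $f_k^\circ-\hat f_k$ has a centered profile $E_k$ of degree at most $J'$ with
\begin{equation}\label{inv}
\|E_k\|_*\le\eps,\qquad\widehat E_k(t,B)\,e(Bp_k^*)=(z_k^*-z_k)\,e(N\psi_k).
\end{equation}
The initial state has accuracy $O(1)$. We show that, for $\eps_*\le\eps\lesssim1$, one sweep turns accuracy $\eps$ into accuracy
\begin{equation}\label{contract}
N^{-\gamma/3}\eps+C\Lambda^2\eps_*
\end{equation}
with conditional probability $1-O(N^{-\infty})$.

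\emph{Step 2: amplitudes and phases.} For $a\le N^{6\tau}$, the function $g_ae(N\psi_k)$ has profile
\[
G_a=g_a\,\frac{\overline{z_k^*}}{|z_k^*|}\,e(By),\qquad\|G_a\|_*\lesssim N^{18\tau}.
\]
By \eqref{inv}, $\langle E_k,G_a\rangle=\langle z_k^*-z_k,g_a\rangle$. Apply \eqref{same} to the $k$th error, \eqref{cross} to the other errors, and \eqref{trunc} to the tails. The fresh noise contributes at most $N^{7\tau}L^{-1/2}\lesssim N^{7\tau-\gamma}\eps_*$ with probability $1-O(N^{-\infty})$. Thus
\[
\Big\langle Y-\sum_j\hat f_j,\;g_ae(N\psi_k)\Big\rangle_\T=\langle z_k^*-z_k,g_a\rangle+O(N^{18\tau-\gamma}\eps).
\]
The updated polynomial $z_k^+$ therefore satisfies $\|z_k^+-\Pi_{N^{6\tau}}z_k^*\|\lesssim N^{21\tau-\gamma}\eps$.

Lemma \ref{lem:init} gives $\|z_k^*\|_{C^r}\lesssim N^{5r\tau}$. So, by \eqref{poly}, $z_k^*-\Pi_{N^{6\tau}}z_k^*$ is $O(N^{-\infty})$ in $C^1$. Since $|z_k^*|\asymp1$, another use of \eqref{poly} gives
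\begin{equation}\label{phase}
\|z_k^+/z_k^*-1\|_{C^1}\le CN^{44\tau-\gamma}\eps\le\delta:=N^{-\gamma/2}\eps .
\end{equation}
In particular $z_k^+$ has no zeros, and we may take $p_k=p_k^*+\theta$ with $\|\theta\|_{C^1}\lesssim\delta$.

\emph{Step 3: shapes.} For $U\in\mathcal U$, the candidate $F_U=|z_k^+|U(t,p_k)$ has profile $|z_k^+|U(t,y+\theta(t))$, of degree at most $J$. By \eqref{phase} and $\|\partial_yU\|_*\le M'$, this profile is within $O(\delta)$ of $|z_k^*|U$ in the $*$-norm. Hence the profile of $f_k^\circ-F_{U_k^0}$ has $*$-norm $O(\eps_*+\delta)$.

Let $v=F_{U_k}-F_{U_k^0}$ have profile $V$, and put $d=\|U_k-U_k^0\|$. Then $\|V\|\asymp d$, and \eqref{poly} gives $\|V\|_*\lesssim\Lambda d+\delta$. As $N^{-\gamma}\Lambda^2\to0$, \eqref{same} implies $d\lesssim\|v\|_\T+\delta$. Therefore
\begin{equation}\label{V}
\|V\|_*\lesssim\Lambda(\|v\|_\T+\delta).
\end{equation}
Because $U_k$ minimizes over a convex set,
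\[
\|v\|_\T^2\le\Big\langle(f_k^\circ-F_{U_k^0})+\sum_j(f_j-f_j^\circ)+Z+\sum_{j\ne k}(f_j^\circ-\hat f_j),\;v\Big\rangle_\T .
\]
The first two terms contribute $O(\eps_*+\delta)\|v\|_\T$. The function $v$ lies in a space of dimension $O(\Lambda^2J)$ that is independent of the fresh noise. By the chi-square tail bound, $Z$ contributes $O(\Lambda\sqrt{J/L})\|v\|_\T=O(\Lambda\eps_*)\|v\|_\T$ with probability $1-O(N^{-\infty})$. By \eqref{cross} and \eqref{V}, the last term contributes
\[
O(N^{-\gamma}\eps)\|V\|_*\lesssim\delta(\|v\|_\T+\delta).
\]
It follows that $\|v\|_\T\lesssim\Lambda\eps_*+\delta$. By \eqref{V}, the new error profile has $*$-norm $O(\Lambda^2\eps_*+\Lambda\delta)$, which is bounded by \eqref{contract}. The constraint $\widehat U_k(t,B)=1$ makes the $B$th harmonic of the new estimate equal to $z_k^+e(N\psi_k)$. So the identity in \eqref{inv} persists.

After $T$ sweeps the accuracy is $O(N^{-A}+\Lambda^2\eps_*)=O(\Lambda^2\eps_*)$. Lemma \ref{lem:avg}, \eqref{trunc} and $6\tau\le\eta$ finish the proof.
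\end{proof}

By \eqref{contract}, the iteration converges linearly with ratio $N^{-\gamma/3}$, so a bounded number of sweeps reaches the statistical limit. For fixed shapes, the proof also recovers the individual factors. The functions $|z_k|$ and $p_k$ are within $o(\eps_*)$ in $C^1$ of a multiple of $\alpha_k$ and of an affine function of $N\phi_k$. The profile $U_k$ is within $O(\eps_*)$ of the correspondingly rescaled shape.

\section{Examples}\label{sec:ex}

\subsection{Admissible phases}

Real analytic phases are nonresonant, for some $\nu$ and $M$, exactly when no ratio $\phi_j'/\phi_k'$ is constant. The synthetic examples of \cite{XYD} have phases $c_k(t+a\sin(2\pi t+b_k))$, up to additive constants, with $b_j-b_k\notin\pi\Z$. These are nonresonant. They are also grid-nonresonant, since $\phi_j''\phi_k'''-\phi_j'''\phi_k''$ is a nonzero constant. This includes their example with four modes and crossing fundamental frequencies.

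\subsection{Sharpness of the results}

In these examples the class bounds are taken large enough to contain the signals described.

\emph{The remainder $O(N^{-\infty})$ is necessary.} Let $f_k=\cos(2\pi N\phi_k)$ for $k=1,2$, and let $\eps_N=O(N^{-\infty})$ be arbitrary. Then $g_1=(1+\eps_Nf_2)f_1$ and $g_2=(1-\eps_Nf_1)f_2$ are modes whose amplitudes are bounded in every $C^i$. They have the same sum as $f_1$ and $f_2$, while $\|f_k-g_k\|\asymp\eps_N$.

\emph{A constant frequency ratio destroys stability.} Let $\phi_2=\lambda\phi_1$. There are infinitely many pairs of integers with $|n\lambda-n'|\le1/n$. Take $N=\sqrt n$, add $n^{-\beta}\cos(2\pi n'y)$ to $s_1$, and subtract $n^{-\beta}\cos(2\pi ny)$ from $s_2$. With unit amplitudes, each mode moves by $\asymp N^{-2\beta}$, while the sum moves by $O(N^{-2\beta-1})$. For analytic phases, nonresonance is thus necessary and sufficient for the conclusion of Theorem \ref{thm:stable}.

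\emph{Some sampling conditions are needed.} If $L=N$, the phases $\phi$ and $\phi+t$ give identical samples, so the exponent $1$ in the sampling threshold cannot be lowered. Next, the phases $t+t^2$ and $2t+t^2$ are nonresonant but not grid-nonresonant. If $L/N$ is an integer, their harmonics of order $L/N$ coincide on the grid. Every method then has worst-case error $\gtrsim(N/L)^\beta$, which is much larger than $\eps_*$ when $L\ll N^{1+1/(2\beta)}$.

\emph{The rate is minimax.} Let $K=1$, $\alpha=1$ and $\sigma=1$, with a known phase satisfying the hypotheses of Theorem \ref{thm:grid}. Consider the shapes
\[
\cos(2\pi y)+cJ^{-\beta-1/2}\sum_{J<n\le2J}\pm\cos(2\pi ny).
\]
By \eqref{same}, changing one sign changes the law of the data by $O(c^2)$ in Kullback--Leibler divergence. For small $c$, Assouad's lemma \cite[Chapter 2]{Tsy} and Lemma \ref{lem:avg} show that every estimator has worst-case mean squared error $\gtrsim J^{-2\beta}\asymp\eps_*^2$.

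\section{Conclusion}\label{sec:end}

For smooth nonresonant phases, the generalized mode decomposition is well posed without frequency separation or a bandwidth limit. A blind recursive regression on a uniform grid recovers fixed-shape modes at the rate available for a single mode with known phase. For evolving shapes it loses an arbitrarily small power of $N$.

The results are asymptotic in the number of cycles, and they use bounds on higher derivatives that \cite{XYD} does not impose. The exponent $\gamma$ is very small, and the search in Step 1 has a large polynomial cost, so we make no claim about performance at practical values of $N$. A fast initialization, and a blind theory for discontinuous shapes, remain open.

\end{document}
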